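# A Sharp Discount Threshold for the On-policy Stability of Gradient Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient correction methods such as TDRC and QRC adjust the temporal difference (TD) update using an auxiliary estimate of the expected TD error. Their convergence proofs assume that this estimate uses the gradient of the value function as its features, which is not the case in their neural network implementations. We determine what remains of their on-policy stability without this assumption, for the expected updates in continuous time. With arbitrary linear features for the two estimates, gradient corrections converge whenever the discount satisfies $\gamma<\sqrt3/2$. For every larger discount they can diverge on a two-state chain, or converge to an arbitrarily poor solution. We also find the exact threshold for every mixture of the gradient correction and saddlepoint updates; only the pure saddlepoint update avoids divergence at all discounts. For wide, randomly initialized two-layer ReLU networks with an auxiliary head, $\sqrt3/2$ is again the threshold for a guarantee covering all stepsize ratios. With $\gamma=0.99$ and the default hyperparameters, there is a reversible four-state problem on which TD converges while the mean squared value error of TDRC grows to at least a constant times the width.

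**Keywords:** Temporal difference learning, Gradient corrections, Counterexamples

## 1 Introduction

Gradient corrections were designed to make TD learning safe off-policy without giving up its speed. Patterson, White and White (2022) carried them over to neural networks through the generalized projected Bellman error ($\overline{\text{PBE}}$). This objective pairs a class $\mathcal F$ of value functions with a separately chosen class $\mathcal H$, which is used to estimate the expected TD error. They derive a *saddlepoint update* and a *gradient correction update*, and find that the second performs much better. Their recommended algorithms, TDRC for prediction and QRC for control, use gradient corrections with the auxiliary estimate as an extra head on the last hidden layer.

They leave open whether the resulting dynamical system converges (their Sections 7.1 and 8.1). They also ask whether the guarantees of the saddlepoint update can be obtained together with the practical advantages of gradient corrections (their Section 10). Elelimy et al. (2025) use these updates on-policy, inside PPO, and note that a nonlinear convergence proof is still missing.

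In this paper we show how far such a proof can go. The obstruction appears already on-policy, with a representable value function, on problems that plain TD solves. The correction itself creates the instability.

### 1.1 A Short History of Stability for Gradient Corrections

Sutton et al. (2009) introduced the linear saddlepoint and gradient correction algorithms, GTD2 and TDC, and Maei (2011) analyzed TDC on a single timescale. Ghiassian et al. (2020) added regularization to obtain TDRC. Their theorem is the closest positive result to ours: it gives on-policy convergence for every discount, regularization parameter and positive stepsize ratio. Later work derives related algorithms from Lyapunov functions (Lim and Lee, 2023) and handles eligibility traces with Markovian noise (Mahadevan et al., 2026). In all of these results, both estimates use one set of linear features.

There are nonlinear guarantees for other updates. Maei et al. (2009) use the full gradient of the value function as auxiliary features, together with a Hessian term. The theory of Dai et al. (2018) concerns a saddlepoint update. On-policy TD itself converges for wide networks in the kernel regime (Cai et al., 2019; Agazzi and Lu, 2022), and it is a gradient flow whenever the chain is reversible (Ollivier, 2018).

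The standard counterexamples are failures of TD. Those of Baird (1995) and Kolter (2011) need off-policy sampling. The spirals of Tsitsiklis and Van Roy (1997) and Brandfonbrener and Bruna (2020) need an irreversible chain and a purpose-built approximator. Our two-state and four-state examples are on-policy and reversible, and TD converges on them.

### 1.2 Contributions

Our results concern expected updates in continuous time. We do not analyze sampling noise or adaptive optimizers.

1. For arbitrary linear value and auxiliary features, we prove on-policy convergence and a value error bound when $\gamma<\sqrt3/2$ (Theorem 2). Each conclusion can fail at every larger discount (Theorem 3).
2. The same theorems give the exact threshold when the gradient correction update has weight $\kappa\in(0,1]$ and the saddlepoint update has weight $1-\kappa$. As $\gamma\to1$, the critical weight is asymptotic to $4(1-\gamma)$.
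3. For wide two-layer ReLU networks with an auxiliary head, kernel scaling and non-collinear inputs, we prove on-policy convergence when $\gamma<\sqrt3/2$. Above this value, and for large enough stepsize ratios, the error can grow to the order of the width. For $\gamma\ge0.99$, equal stepsizes suffice for this failure (Theorem 4).
4. For a network with one linear hidden unit, equal stepsizes and $\gamma\ge0.93$, we give a problem on which TDRC never converges, from almost every point of an open set on which TD always converges (Theorem 7).

## 2 Problem Definition and Background

A policy induces a transition matrix $P$ and an expected reward vector $r$ on a finite state set $\mathcal S$. For a discount $\gamma\in(0,1)$, let
$$B=\gamma P,\qquad L=I-B,\qquad v_\pi=L^{-1}r.$$
States are drawn from a distribution $d$ with full support, and $D=\operatorname{diag}(d)$. For functions of the state we use $\langle f,f'\rangle=f^\top Df'$, with norm $\|\cdot\|$ and adjoint $B^*=D^{-1}B^\top D$. Euclidean and Frobenius norms are written $|\cdot|$.

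Let $c_d=\|B\|$. A problem is *on-policy* if $d$ is stationary for $P$. In that case $c_d=\gamma$, and $\langle f,Lf\rangle\ge(1-\gamma)\|f\|^2$ for all $f$.

A value estimate $v$ with weights $w$ has error $e=v-v_\pi$, mean squared value error $\overline{\text{VE}}=\|e\|^2$, and expected TD error $\bar\delta=-Le$. The auxiliary estimate $h$ has weights $\theta$. For a subspace $\mathcal H$, the generalized $\overline{\text{PBE}}$ is the squared norm of the projection of $\bar\delta$ onto $\mathcal H$.

Given a transition with TD error $\delta=R+\gamma v(S')-v(S)$, consider the updates
$$
\begin{aligned}
\Delta w&=\big[\kappa\delta+(1-\kappa)h(S)\big]\nabla_w v(S)-\gamma h(S)\nabla_w v(S'),\\
\Delta\theta&=\eta\big[(\delta-h(S))\nabla_\theta h(S)-\beta\theta\big].
\end{aligned}
$$
Here $\eta>0$ is the stepsize ratio and $\beta\ge0$ is the regularization parameter. The choice $\kappa=0$ is the saddlepoint update. The choice $\kappa=1$ is TDRC, which is TDC when $\beta=0$. The TDRC defaults are $\beta=\eta=1$.

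Let $J$ and $\Phi$ have rows $\nabla_wv(s)^\top$ and $\nabla_\theta h(s)^\top$. Taking expectations gives the dynamical system
$$
\dot w=J^\top Dg,\qquad \dot\theta=\eta\big(\Phi^\top D(\bar\delta-h)-\beta\theta\big),\qquad g=\kappa\bar\delta+(1-\kappa)h-B^*h. \tag{1}
$$
Plain TD is $\dot w=J^\top D\bar\delta$.

## 3 The Threshold under Linear Function Approximation

In this section $v=Xw$ and $h=\Phi\theta$, where $X$ and $\Phi$ have full column rank and are otherwise arbitrary.

We begin with an example. The *alternating chain* has two states that follow each other deterministically, with $d$ uniform. Take zero rewards, $\gamma=0.99$, value feature $(2,3)$, auxiliary feature $(0,2)$, and $\kappa=\beta=1$. Then (1) reads
$$\dot w=-0.56\,w-1.98\,\theta,\qquad \dot\theta=-\eta\,(1.02\,w+3\,\theta).$$
The determinant is $\eta(1.68-2.0196)<0$, so the system is unstable for every $\eta$. Plain TD follows $\dot w=-0.56\,w$ and converges.

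### 3.1 Stability and an Upper Bound on $\overline{\text{VE}}$ below the Threshold

**Definition (Critical discount).** For $\kappa\in(0,1]$, let $\omega\in(0,\tfrac12]$ solve $\kappa=2\omega^2/(1-\omega)$. Set
$$\gamma_\kappa=\sqrt{1-\omega^2},\qquad \mu=\frac{1+\omega}{1-\omega}.$$

For TDRC, $\omega=\frac12$, $\mu=3$ and $\gamma_1=\sqrt3/2$. Both sides of the threshold follow from one identity.

**Lemma 1.** *For any $e$ and $h$, let $\bar\delta=-Le$, let $g$ be as in (1), and let $h_e=\omega\big(\frac{Be}{1+\omega}-e\big)$. Then*
$$
\langle e,g\rangle+\mu\langle h,\bar\delta-h\rangle=-\mu\|h-h_e\|^2-\omega^2\Big(\|e\|^2-\frac{\|Be\|^2}{\gamma_\kappa^2}\Big). \tag{2}
$$

**Proof.** Write $y=Be$, so that $\bar\delta=y-e$. The left side equals
$$\kappa\langle e,y\rangle-\kappa\|e\|^2+\big\langle h,(\mu-1)y-(\mu-1+\kappa)e\big\rangle-\mu\|h\|^2 .$$
The vector paired with $h$ is $2\mu h_e$, so the last two terms sum to $\mu\|h_e\|^2-\mu\|h-h_e\|^2$. To finish, substitute
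$$\mu\|h_e\|^2=\frac{\omega^2}{1-\omega^2}\|y\|^2-\kappa\langle e,y\rangle+\mu\omega^2\|e\|^2$$
and use $\mu\omega^2-\kappa=-\omega^2$. ∎

**Theorem 2.** *Let $\kappa\in(0,1]$ and assume $c_d<\gamma_\kappa$, which on-policy means $\gamma<\gamma_\kappa$. For all linear features, $\beta\ge0$ and $\eta>0$, system (1) has a globally exponentially stable equilibrium. Its value estimate satisfies*
$$\|v-v_\pi\|\le\frac{(1+c_d)^2}{\omega^2\,(1-c_d^2/\gamma_\kappa^2)}\;\min_{w'}\|Xw'-v_\pi\|.$$

**Proof.** The system is affine and its linear part does not depend on $r$. To prove stability we may therefore take $r=0$, so that $e=Xw$. The function $V=\frac12(|w|^2+\mu|\theta|^2/\eta)$ has derivative
$$\dot V=\langle e,g\rangle+\mu\langle h,\bar\delta-h\rangle-\mu\beta|\theta|^2.$$
By (2), this is negative unless $e=0$ and $h=0$. Hence the linear part is Hurwitz, meaning that all its eigenvalues have negative real part.

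Now take any $r$ and consider the equilibrium. There, $g$ is orthogonal to the columns of $X$, and $\langle h,\bar\delta-h\rangle=\beta|\theta|^2\ge0$. The latter gives $\|h\|\le\|\bar\delta\|$, and so $\|g\|\le(1+c_d)\|\bar\delta\|\le(1+c_d)^2\|e\|$. For any $w'$, identity (2) yields
$$\omega^2\Big(1-\frac{c_d^2}{\gamma_\kappa^2}\Big)\|e\|^2\le-\langle e,g\rangle=-\langle Xw'-v_\pi,g\rangle\le(1+c_d)^2\,\|Xw'-v_\pi\|\,\|e\|.\qquad∎$$

### 3.2 Divergence and Unbounded $\overline{\text{VE}}$ above the Threshold

We next choose features for which the square $\|h-h_e\|^2$ in (2) vanishes.

**Theorem 3.** *Let $\kappa\in(0,1]$, $\gamma\in(\gamma_\kappa,1)$ and $\beta\ge0$. On the alternating chain there is a single value feature $x$ with the following properties.*

*(a) For some auxiliary feature $\phi$ and zero rewards, $\overline{\text{VE}}$ tends to infinity exponentially fast, for every $\eta>0$ and every start with $w\ne0$ and $\theta=0$.*

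*(b) There are rewards with $\min_w\|wx-v_\pi\|=1$ such that, for every $C$, some auxiliary feature makes (1) converge to a point with $\|e\|>C$, for every $\eta>0$ and every start. For these same features, the error of the minimizer of the generalized $\overline{\text{PBE}}$ is bounded independently of $C$.*

**Proof.** Put $\varrho=\gamma/(1+\omega)$. Since $\gamma>\gamma_\kappa^2=1-\omega^2$, we have $1-\omega<\varrho<1$. The matrix $P$ is an isometry, so for a unit vector $x$,
$$\langle h_x,-Lx-h_x\rangle=\omega\big[\varrho^2-(2-\omega)\varrho\langle x,Px\rangle+1-\omega\big].$$
This is positive when $\langle x,Px\rangle=0$. When $\langle x,Px\rangle=1$, it equals $\omega(\varrho-1)(\varrho-1+\omega)<0$. Fix a unit vector $x$ at which it vanishes. Then $h_x\ne0$, because $\varrho<1$, and $h_x$ is the orthogonal projection of $-Lx$ onto the line through $h_x$.

For $\phi\ne0$, define
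$$E_\phi f=\frac{\langle\phi,f\rangle}{\|\phi\|^2+\beta}\,\phi,\qquad M_\phi=\big(\kappa I+(1-\kappa)E_\phi-B^*E_\phi\big)L,\qquad \chi(\phi)=\langle x,M_\phi x\rangle .$$
The linear part of (1) is
$$\begin{pmatrix}-\kappa\langle x,Lx\rangle&\langle x,(1-\kappa)\phi-B^*\phi\rangle\\-\eta\langle\phi,Lx\rangle&-\eta(\|\phi\|^2+\beta)\end{pmatrix}.$$
Its diagonal entries are negative, and its determinant is $\eta(\|\phi\|^2+\beta)\chi(\phi)$.

**Part (a).** Take $\phi=Th_x$ and let $T\to\infty$. Then $-E_\phi Lx\to h_x$, so (2) gives
$$\chi(\phi)\to\omega^2(1-\gamma^2/\gamma_\kappa^2)<0.$$
Fix $T$ with $\chi(\phi)<0$. For every $\eta$, the matrix then has one positive and one negative eigenvalue. Both off-diagonal entries must be nonzero, so neither coordinate axis is an eigenvector. A start on the $w$-axis therefore excites the growing mode, and that mode has a nonzero $w$-component.

**Part (b).** Rotate $\phi$, at fixed norm, from a vector orthogonal to $Lx$ to the vector of part (a). Initially $\chi=\kappa\langle x,Lx\rangle>0$. Let $\phi_0$ be the first zero of $\chi$. Before $\phi_0$, the system is globally stable for every $\eta$. Choose the rewards so that $v_\pi$ is a unit vector orthogonal to $x$. The equilibrium is
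$$w=\langle x,M_\phi v_\pi\rangle/\chi(\phi).$$

We claim that $M_\phi$ is always invertible. Suppose $\kappa f+(1-\kappa)E_\phi f=B^*E_\phi f$. The left side has norm at least $\|E_\phi f\|$, because $E_\phi$ is self-adjoint with spectrum in $[0,1]$. The right side has norm at most $\gamma\|E_\phi f\|$. So $E_\phi f=0$, and then $f=0$, which proves the claim.

Since $\langle x,M_{\phi_0}x\rangle=0$, invertibility forces $\langle x,M_{\phi_0}v_\pi\rangle\ne0$. Thus $|w|\to\infty$ as $\phi\to\phi_0$. The generalized $\overline{\text{PBE}}$, in contrast, is minimized at $w=\langle\phi,Lv_\pi\rangle/\langle\phi,Lx\rangle$. This is bounded near $\phi_0$, since $\langle\phi_0,Lx\rangle=0$ would give $\chi(\phi_0)>0$. ∎

Part (b) is an on-policy counterpart of the example of Kolter (2011), and uses his device of approaching a singular system. Here the cause is the update rule, since the minimizer of the objective remains well behaved.

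**Remark.** Larger function classes do not remove these failures. Fix $\eta$. In (a), append to each estimate a second, independent feature of very small norm. The unstable eigenvalue persists by continuity, although now $\mathcal F=\mathcal H=\mathbb R^2$. In (b), when $\beta>0$, the same perturbation of $\mathcal H$ alone preserves both stability and the large error. Hence the bounds of Patterson et al. (2022, Section 6) for $\mathcal H\supseteq\mathcal F$ do not transfer from the minimizer of the objective to the limit of TDRC.

### 3.3 Mixing Gradient Correction and Saddlepoint Updates

When $\kappa=0$, system (1) has an equilibrium for any features and weighting. To obtain it, eliminate $\theta$ and solve the resulting least squares problem for $w$. In coordinates centered there, $\frac12(|w|^2+|\theta|^2/\eta)$ has derivative $-\|\Phi\theta\|^2-\beta|\theta|^2$. So the saddlepoint update never diverges, as is well known.

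No mixture with $\kappa>0$ shares this property, even on-policy. By Theorems 2 and 3, the critical weight at discount $\gamma$ is
$$\frac{2(1-\gamma^2)}{1-\sqrt{1-\gamma^2}}\sim4(1-\gamma)\qquad(\gamma\to1).$$
At $\gamma=0.99$ it is below $0.047$. A 5% share of the gradient correction update is enough to permit divergence.

## 4 The Threshold for a Shared Network

In a shared network the two sets of features cannot be chosen independently, because the auxiliary features are part of the gradient of $v$. In this section we show that the threshold survives this constraint.

We use the following calculation twice. Let $\tau=2\gamma/\sqrt3$ and $p=(4,\sqrt2)^\top/\sqrt{18}$. If a $2\times2$ matrix $\hat B$ has first column $\gamma(5,-\sqrt2)^\top/\sqrt{27}$, then
$$
\big[(I-\hat B^\top pp^\top)(I-\hat B)\big]_{11}=1-\frac{5\tau}6-\frac{3\tau(4-3\tau)}{18}=-\frac{(\tau-1)(2-\tau)}2 . \tag{3}
$$
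This is negative for all $\gamma\in(\sqrt3/2,1)$.

### 4.1 Wide ReLU Networks

Each state has an input vector $x_s$. We call the inputs *non-collinear* if they are nonzero and no two are linearly dependent. With $\sigma$ the ReLU, the network of width $m$ is
$$\phi(s)=\sqrt{2/m}\;\sigma(Ux_s),\qquad v(s)=a^\top\phi(s),\qquad h(s)=\theta^\top\phi(s).$$
The value weights are $w=(a,U)$. As in Patterson et al. (2022), the auxiliary update changes only the head $\theta$. Initially, $a$ and $U$ have independent standard normal entries, and $\theta=0$.

We allow $\sigma'(0)$ to take any value in $[0,1]$. Then (1) is a differential inclusion, whose solutions exist and continue as long as they are bounded.

**Definition (Success and failure).** Fix a problem and hyperparameters, and let $m\to\infty$. For some constants $c,C>0$ independent of $m$, an update

- *succeeds* if, with probability tending to one, every solution satisfies $\|e(t)\|\le C\exp(-ct)\|e(0)\|$ for all $t\ge0$;
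- *fails* if, with probability tending to one, every solution has $\overline{\text{VE}}\ge cm$ at some time $t\le C\log m$.

The initial $\overline{\text{VE}}$ is bounded in probability, so failure means growth by a factor of order at least $m$.

**Theorem 4.** *Consider on-policy problems with non-collinear inputs.*

*(a) For all $\beta\ge0$ and $\eta>0$, TD and the saddlepoint update succeed at every discount, and TDRC succeeds if $\gamma<\sqrt3/2$.*

*(b) For every $\gamma\in(\sqrt3/2,1)$ there is an $\eta_0>0$ with the following property. For any $\bar\beta>0$ and $\bar\eta\ge\eta_0$, there is an irreducible aperiodic chain with inputs in $\mathbb R^2$ on which TDRC fails, for all rewards and all $(\beta,\eta)\in[0,\bar\beta]\times[\eta_0,\bar\eta]$.*

*(c) For $\gamma\in[0.99,1)$, part (b) holds with $\eta_0=100(1-\gamma)$ and a reversible chain on four states.*

Part (c) covers the defaults $\beta=\eta=1$. It also shows that no fixed pair $(\beta,\eta)$ works at all discounts.

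The proof goes through the infinite-width kernels (Cho and Saul, 2009; Jacot et al., 2018). For an angle $\psi\in[0,\pi]$, let
$$k_0(\psi)=(1-\psi/\pi)\cos\psi,\qquad k_1(\psi)=k_0(\psi)+(\sin\psi)/\pi .$$
At initialization, $\Phi\Phi^\top$ and $JJ^\top$ converge in probability to
$$G_h(s,s')=|x_s||x_{s'}|\,k_1(\psi_{ss'}),\qquad G(s,s')=|x_s||x_{s'}|\,(k_0+k_1)(\psi_{ss'}),$$
where $\psi_{ss'}$ is the angle between the two inputs. With $K=GD$ and $K_h=G_hD$, the limiting dynamics of $z=(e,h)$ are
$$
\dot e=Kg,\qquad \dot h=\eta\big(K_h(\bar\delta-h)-\beta h\big). \tag{4}
$$
We write these as $\dot z=Az$. For TD, we take $z=e$ and $A=-KL$.

**Lemma 5.** *For non-collinear inputs, $G$ and $G_h$ are positive definite. If $A$ is Hurwitz, the update succeeds. If $A$ has an eigenvalue with positive real part, the update fails.*

The proof is in Appendix A. It remains to find inputs that make $A$ unstable. The idea is to use two unit inputs separated by a small angle $\epsilon$. Their difference has squared size of order $\epsilon^2$ for the head, but of order $\epsilon$ for the whole network.

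A *mirror chain* has states $(i,\pm)$ for $0\le i\le n$, with $P$ and $d$ invariant under the change of sign. Call a function *odd* if $f(i,-)=-f(i,+)$. Fix odd unit vectors $f_1,f_2$ such that

- $f_1(i,+)>0$ for $i\ge1$, and $f_1(0,+)=0$;
- $f_2(0,+)>0$, and $f_2(i,+)=0$ for $i\ge1$.

Let $\hat B_{jl}=\langle f_j,Bf_l\rangle$ and $\hat L=I-\hat B$. For angles in $(0,\pi/4]$, define
$$\bar k_i(\alpha,\alpha')=\tfrac12\big[k_i(|\alpha-\alpha'|)-k_i(\alpha+\alpha')\big],$$
$$\rho(\alpha)=\frac{(1-\alpha/\pi)\sin\alpha}{\sqrt{\bar k_1(\alpha,\alpha)}},\qquad R(\alpha)=1+\frac{\bar k_0(\alpha,\alpha)}{\bar k_1(\alpha,\alpha)}.$$
We have $k_1'(\psi)=-(1-\psi/\pi)\sin\psi$ and $k_0'(0)=-1/\pi$. Hence, for fixed $\alpha$ and $\epsilon\to0$,
$$
\bar k_1(\epsilon,\epsilon)\sim\epsilon^2,\quad \bar k_1(\epsilon,\alpha)\sim\epsilon\Big(1-\frac\alpha\pi\Big)\sin\alpha,\quad \bar k_0(\epsilon,\epsilon)\sim\frac\epsilon\pi,\quad \bar k_0(\epsilon,\alpha)=O(\epsilon). \tag{5}
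$$
In particular, $\rho(\alpha)\to1$ as $\alpha\to0$.

**Lemma 6.** *Fix a mirror chain and $\alpha\in(0,\pi/4]$. Let $N$ be a symmetric $2\times2$ matrix with positive diagonal and $N_{12}=\rho(\alpha)\sqrt{N_{11}N_{22}}$. Let $M=\big(I-\hat B^\top N(N+I)^{-1}\big)\hat L$, and suppose that for some $\eta_0>0$,*
$$
M_{11}<0\qquad\text{and}\qquad\tfrac12\eta_0M_{11}+R(\alpha)N_{22}\det M<0. \tag{6}
$$
*Then for any $\bar\beta>0$ and $\bar\eta\ge\eta_0$, there are nonzero inputs in $\mathbb R^2$ for which the TDRC matrix $A$ has a positive eigenvalue at every $(\beta,\eta)\in[0,\bar\beta]\times[\eta_0,\bar\eta]$.*

**Proof.** Set $\alpha_1=\epsilon$, $\alpha_2=\alpha$, and
$$c_1=\frac{\sqrt{2\bar\beta N_{11}}}{\epsilon},\qquad c_2=\sqrt{\frac{2\bar\beta N_{22}}{\bar k_1(\alpha,\alpha)}}.$$
Give a state $s=(i,\pm)$ in the support of $f_j$ the input
$$x_s=c_j\,|f_j(s)|\,(\cos\alpha_j,\ \pm\sin\alpha_j).$$
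For odd $f$, summing over mirrored pairs gives $K_hf=\sum_{j,l}f_j(\hat K_h)_{jl}\langle f_l,f\rangle$, and likewise for $K$, where
$$(\hat K_h)_{jl}=c_jc_l\,\bar k_1(\alpha_j,\alpha_l),\qquad \hat K_{jl}=c_jc_l\,(\bar k_0+\bar k_1)(\alpha_j,\alpha_l).$$
By (5), as $\epsilon\to0$,
$$\hat K_h\to2\bar\beta N,\qquad \hat K_{11}\to\infty,\qquad \hat K_{12}=O(1),\qquad \hat K_{22}=2\bar\beta R(\alpha)N_{22}.$$
The first limit also shows that $N$ is positive semidefinite, so $M$ is well defined.

Both $B$ and $B^*$ preserve odd functions. Therefore $A$ preserves $\operatorname{span}(f_1,f_2)^2$, where it acts as
$$\hat A=-\begin{pmatrix}\hat K\hat L&\hat K\hat B^\top\\ \eta\hat K_h\hat L&\eta(\hat K_h+\beta I)\end{pmatrix}.$$
Put $\lambda=\eta(2\bar\beta-\beta)$, so that $\lambda\ge\eta_0\bar\beta$. A Schur complement gives
$$\det(\lambda I-\hat A)=\eta^2\det(\hat K_h+2\bar\beta I)\,\big[\lambda^2+\lambda\operatorname{tr}(\hat KM_\epsilon)+\det\hat K\det M_\epsilon\big],$$
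where $M_\epsilon=\big(I-\hat B^\top\hat K_h(\hat K_h+2\bar\beta I)^{-1}\big)\hat L\to M$.

Divide the bracket by $\hat K_{11}$. Uniformly over the hyperparameters, the result converges to
$$\lambda M_{11}+2\bar\beta R(\alpha)N_{22}\det M\le2\bar\beta\Big[\tfrac12\eta_0M_{11}+R(\alpha)N_{22}\det M\Big]<0 .$$
So for small $\epsilon$, the monic characteristic polynomial of $\hat A$ is negative at $\lambda>0$. It therefore has a larger real root. ∎

**Proof of Theorem 4.**

**Part (a).** System (4) is the linear system (1) with $X=G^{1/2}$ and $\Phi=G_h^{1/2}$. For TDRC it is Hurwitz by Theorem 2. For TD, $\langle e,K^{-1}e\rangle$ has derivative $-2\langle e,Le\rangle$, which is negative definite. For the saddlepoint update, use the Lyapunov function of Section 3.3. A trajectory with $h\equiv0$ has $K_hLe\equiv0$, and so $e\equiv0$. LaSalle's principle then gives asymptotic stability. Lemma 5 completes all three cases.

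For the other two parts it suffices to verify (6). Indeed, the largest real part of an eigenvalue of $A$ is continuous in the inputs, $P$, $\beta$ and $\eta$, and the hyperparameter set is compact. We may therefore perturb the inputs of Lemma 6 to make them non-collinear. We may also replace $P$ by $(1-\xi)P+\xi\mathbf 1d^\top$ for small $\xi>0$. This makes the chain irreducible and aperiodic, and it preserves stationarity and reversibility. Lemma 5 then applies.

**Part (b).** Take uniform $d$ and the deterministic transitions
$$(0,\pm)\to(1,\mp),\qquad (i,\pm)\to(i+1,\pm)\ \text{ for }1\le i<n,\qquad (n,\pm)\to(0,\pm).$$
For $i\ge1$, let $f_1(i,+)$ be proportional to $q^i$, where $q=5/\sqrt{27}$. As $n\to\infty$,
$$\langle f_1,Pf_1\rangle=q\,\frac{\sum_{i=1}^{n-1}q^{2i}}{\sum_{i=1}^{n}q^{2i}}\to\frac5{\sqrt{27}},\qquad \langle f_2,Pf_1\rangle=\frac{-q}{\big(\sum_{i=1}^nq^{2i}\big)^{1/2}}\to-\frac{\sqrt2}{\sqrt{27}}.$$
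By (3), we can fix $n$ so that $[(I-\hat B^\top pp^\top)\hat L]_{11}<0$.

For $N=Tpp^\top$ we have $N(N+I)^{-1}=\frac T{T+1}pp^\top$, so $M_{11}<0$ for large $T$. Fix such a $T$. Now multiply the off-diagonal entries of $N$ by $\rho(\alpha)$, with $\alpha$ small enough that $M_{11}$ stays negative. Condition (6) then holds for a large enough $\eta_0$, which depends only on $\gamma$.

**Part (c).** Take $n=1$. State $(1,\pm)$ stays in place with probability $0.99$ and otherwise moves to $(0,\mp)$. State $(0,\pm)$ always moves to $(1,\mp)$. This chain is reversible for $d(1,\pm)=100/202$ and $d(0,\pm)=1/202$. We get
$$\hat L=\begin{pmatrix}\ell&b\\b&1\end{pmatrix},\qquad \ell=1-0.99\gamma\in(0,0.02),\qquad b=0.1\gamma\in[0.099,0.1),$$
and $\det\hat L=(1-\gamma)(1+0.01\gamma)$.

Choose $\alpha=\pi/4$. Then $\rho^2=9/(16(1-1/\pi))$ and $R=1+1/(1-1/\pi)<2.5$. So we may take
$$N_{11}=400(1-1/\pi)\in(272,273),\qquad N_{12}=15,\qquad N_{22}=1.$$
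Let $\Gamma=\det(N+I)=2N_{11}-223\in(0,323)$. From $M=\hat L^\top\hat L+\hat B^\top(N+I)^{-1}\hat L$,
$$
\begin{aligned}
\Gamma M_{11}&=\Gamma\ell^2+(N_{11}-224)\,b^2+2\ell(1-\ell)-15b(1-2\ell)\\
&\le0.13+0.49+0.04-1.42=-0.76 .
\end{aligned}
$$
From $M=(I+\hat L^\top N)(N+I)^{-1}\hat L$,
$$
\begin{aligned}
\Gamma\det M&=\det\hat L\,\big(2+\ell N_{11}+30b+\det\hat L\det N\big)\\
&\le1.01(1-\gamma)(2+5.46+3+0.49)\le12(1-\gamma).
\end{aligned}
$$
With $\eta_0=100(1-\gamma)$, the second expression in (6) is at most $(-38+30)(1-\gamma)/\Gamma<0$. ∎

### 4.2 A Shared Network That Never Converges

Theorem 4 follows TDRC until it leaves the kernel regime, and says nothing about later times. The next example shows that the failure can be permanent, even when the shared feature is learned. The network has one linear hidden unit:
$$\phi(s)=u^\top x_s,\qquad v=a\phi,\qquad h=\theta\phi,\qquad w=(a,u)\in\mathbb R\times\mathbb R^2 .$$

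**Theorem 7.** *Let $\beta\ge0$, and suppose that*
$$
\eta\,(\tau-1)(2-\tau)>\tfrac49(1-\gamma^2),\qquad \tau=2\gamma/\sqrt3 . \tag{7}
$$
*On the alternating chain there are inputs and rewards, with $v_\pi$ representable, for which the following hold.*

*(a) From every start with $0<a^2-|u|^2<1$, the TD value estimates converge to $v_\pi$ exponentially fast.*

*(b) From Lebesgue-almost every start $(a,u,\theta)$ with $0<a^2-|u|^2<1$, the TDRC weights do not converge, and the value estimates do not converge to $v_\pi$.*

The proof is in Appendix B. Condition (7) holds for every $\gamma>\sqrt3/2$ once $\eta$ is large enough. For $\eta=1$, it holds at every $\gamma\ge0.93$.

## 5 Extending to Control and Multi-step Returns

With a single action, the hard-max and mellow-max operators are both the identity, and QRC coincides with TDRC. The counterexamples therefore apply to QRC. Switching among the behavior, target and emphatic weightings does not help, because these are proportional on-policy under a constant discount.

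Longer returns do help. The $n$-step gradient correction update gives system (1) with $B=\gamma^nP^n$ and the $n$-step expected reward.

**Corollary 8.** *On-policy, the expected dynamics of $n$-step TDRC converge for all linear features, $\beta\ge0$ and $\eta>0$ if $\gamma^n<\sqrt3/2$. If $\gamma^n>\sqrt3/2$, then for every $\beta\ge0$ there is an on-policy linear problem on which they are unstable for all $\eta>0$.*

**Proof.** The proof of Theorem 2 uses only the norm of $B$, which gives the first claim. For the second, take a deterministic cycle on $2n$ states, with features that are constant on each of two consecutive halves. On such functions $P^n$ acts as the alternating chain, so Theorem 3 applies with discount $\gamma^n$. ∎

At $\gamma=0.99$, the guarantee holds exactly when $n\ge15$. For the forward-view $\lambda$-return update of Elelimy et al. (2025), we have $B=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\gamma^nP^n$. Theorem 2 then gives the sufficient condition $\gamma(1-\lambda)/(1-\gamma\lambda)<\sqrt3/2$ for on-policy linear problems. The common choice $\gamma=0.99$, $\lambda=0.95$ satisfies it.

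## 6 Conclusion

The generalized $\overline{\text{PBE}}$ allows the auxiliary features to be chosen freely. We showed that the expected dynamics of gradient corrections tolerate this freedom on-policy below the discount $\sqrt3/2$, and do not tolerate it above. Sharing a network and making it wide does not restore a guarantee for all stepsize ratios. Two questions remain.

**What is the threshold for a shared head with equal stepsizes?** Our linear examples reach $\sqrt3/2$ for every $\eta$, while our shared-network examples approach it only as $\eta$ grows. At $\eta=1$, we have failures from $\gamma=0.93$ with one unit and from $\gamma=0.99$ with wide networks. We did not optimize these two values.

**Can the architecture or optimizer prevent the instability?** The wide-network examples use inputs of very different norms, some of them nearly parallel. Our results do not settle what happens with layer normalization or Adam, and they do not contradict the good empirical performance reported for QRC.

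## Appendix A. Proof of Lemma 5

The first two steps follow standard arguments for wide networks, as in Du et al. (2019). The last step uses a Chetaev function. The constants $c,C$ may change from line to line and do not depend on $m$.

**Step 1: Positive definiteness.** If $y^\top G_hy=0$, then $\sum_sy_s\sigma(u^\top x_s)=0$ for all $u$. At a generic point of the hyperplane $x_s^\perp$, only the term for $s$ can be non-differentiable. So $y_s=0$ for every $s$. Hence $G\succeq G_h\succ0$.

**Step 2: The dynamics near initialization.** Let
$$\Delta(t)=|a(t)-a(0)|+|U(t)-U(0)|+|\theta(t)|.$$
We claim that for each $\xi>0$ there is a $\varrho\in(0,1)$ with the following property. With probability tending to one, every solution satisfies
$$
\|\dot z-Az\|\le\xi\|z\|,\qquad \dot\Delta\le C\|z\|,\qquad\|z\|\le C\sqrt m \tag{8}
$$
at almost every time at which $\Delta\le\varrho\sqrt m$.

Write $u_j$ for the rows of $U$. By the law of large numbers, the following hold with probability tending to one:

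- the initial matrices $JJ^\top$ and $\Phi\Phi^\top$ are within $\varrho$ of $G$ and $G_h$;
- $\frac1m\sum_ja_j(0)^4\le4$;
- for each $s$, at most $\sqrt\varrho\,m$ units have $|u_j(0)^\top x_s|\le\sqrt\varrho\,|x_s|$.

Suppose $\Delta\le\varrho\sqrt m$. Then at most $\varrho m$ rows have moved by more than $\sqrt\varrho$. So for each $s$, the slope $\zeta_{js}=\sigma'(u_j^\top x_s)$ has changed for at most $2\sqrt\varrho\,m$ units. By Cauchy–Schwarz, these units contribute $O(\varrho^{1/4})$ to $\frac1m\sum_ja_j(0)^2$.

Row $s$ of $J$ consists of $\phi(s)$ and the vectors $\sqrt{2/m}\,a_j\zeta_{js}x_s$. It follows that $J$ and $\Phi$ are within $O(\varrho^{1/8})$ of their initial values.

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds almost everywhere with the slopes $\zeta_{js}$, and gives
$$\dot e=JJ^\top Dg,\qquad \dot h=\eta\big(\Phi\Phi^\top D(\bar\delta-h)-\beta h\big)+\dot\Phi\theta .$$
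We have $|\dot w|\le C\|z\|$, and so $|\dot\Phi\theta|\le Cm^{-1/2}|\dot U||\theta|\le C\varrho\|z\|$. This proves the first bound in (8) for small $\varrho$. The second holds because the term $-\eta\beta\theta$ cannot increase $|\theta|$. The third follows from $|a|,|\theta|\le C\sqrt m$ and $|\phi(s)|\le C$.

By the central limit theorem, $z(0)$ converges in law to $z_0=(v_0-v_\pi,0)$, where $v_0\sim\mathcal N(0,G_h)$. In particular, $z(0)$ is bounded in probability.

**Step 3: The stable case.** Suppose $A$ is Hurwitz. For small $\xi$, a quadratic Lyapunov function for $A$ gives $\|z(t)\|\le C\exp(-ct)\|e(0)\|$ as long as $\Delta\le\varrho\sqrt m$. Then (8) gives $\Delta\le C\|e(0)\|$. With probability tending to one this is below $\varrho\sqrt m$, so the estimate holds for all time.

**Step 4: The unstable case.** Choose $\lambda_0>0$ that is smaller than the largest real part of an eigenvalue of $A$, and different from all these real parts. Write $z=z_++z_-$ along the unstable and stable subspaces of $A_0=A-\lambda_0I$. Define the quadratic form
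$$Q(z)=\int_{-\infty}^0\|\exp(tA_0)z_+\|^2dt-\int_0^\infty\|\exp(tA_0)z_-\|^2dt .$$
Along $\dot z=Az$ we have $\dot Q=2\lambda_0Q+\|z_+\|^2+\|z_-\|^2$. Fix $\xi$, and with it $\varrho$, so small that (8) implies
$$
\dot Q\ge2\lambda_0Q+\tfrac14\|z\|^2,\qquad \tfrac{d}{dt}\|h\|^2\le-c\|h\|^2+C\|e\|^2 . \tag{9}
$$
The second inequality uses the positive definiteness of $K_h$.

We first show that the trajectory enters the region $Q\ge1$. The invariant subspace $\{z_+=0\}$ cannot contain every vector $(e,0)$. If it did, it would contain every $A(e,0)$, whose second component $-\eta K_hLe$ is arbitrary, and so it would be the whole space. Since $v_0$ has a density, $(z_0)_+\ne0$ almost surely. Hence $Q(\exp(tA)z_0)\to\infty$ almost surely.

Given $\varepsilon>0$, choose $T$ so that $Q(\exp(TA)z_0)>2$ with probability greater than $1-\varepsilon$. On $[0,T]$, Grönwall's inequality and (8) show that $z$ and $\Delta$ are bounded in probability. On this interval, then, (8) applies with arbitrarily small $\xi$. Thus $z(T)-\exp(TA)z(0)\to0$ in probability, uniformly over solutions. For large $m$, with probability at least $1-2\varepsilon$, every solution has $Q(z(T))\ge1$ and $\Delta\le\frac12\varrho\sqrt m$ on $[0,T]$.

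On this event, let $t_*$ be the first time that $\Delta=\varrho\sqrt m$. Between $T$ and $t_*$, (8) and (9) give
$$\exp(2\lambda_0(t-T))\le Q\le Cm.$$
So $t_*\le\lambda_0^{-1}\log m$ for large $m$. Since $Q\le C\|z\|^2$, (9) also gives $\frac d{dt}\sqrt Q\ge c\|z\|$. Therefore
$$\tfrac12\varrho\sqrt m\le C\int_T^{t_*}\|z\|\,dt\le C\sqrt{Q(z(t_*))}\le C\|z(t_*)\|.$$
Finally, $h(0)=0$ and (9) give $\|h(t_*)\|\le C\max_{t\le t_*}\|e(t)\|$. Hence $\max_{t\le t_*}\|e(t)\|^2\ge cm$. The constants $c$ and $\lambda_0$ do not depend on $\varepsilon$, which was arbitrary. ∎

## Appendix B. Proof of Theorem 7

Choose a unit vector $f_1$ with $\langle f_1,Pf_1\rangle=5/\sqrt{27}$. Since $P$ is an isometry, we can complete it to an orthonormal basis with $Pf_1=(5f_1-\sqrt2f_2)/\sqrt{27}$. We write all functions and operators in this basis. Then $B$ is symmetric, $\det L=1-\gamma^2$, and (3) gives the entry $M_{11}$ of $M=(I-B^\top pp^\top)L$.

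Take inputs $x_s=(\sqrt Zf_1(s),f_2(s))$ and rewards with $v_\pi=\Lambda p$. The constants $Z\ge1$ and $\Lambda>0$ are chosen below. In coordinates, $\phi=(\sqrt Zu_1,u_2)$ and
$$\dot v=Kg,\qquad K=\phi\phi^\top+a^2\operatorname{diag}(Z,1),$$
where $g=\bar\delta$ for TD.

Both algorithms conserve $\nu=a^2-|u|^2$, because $a\dot a=u^\top\dot u=\langle v,g\rangle$. This is the balancing law of Du et al. (2018). When $\nu>0$, the weight $a$ never vanishes. Moreover,
$$\nu=a^2-(v_1^2/Z+v_2^2)/a^2$$
has positive derivative in $a^2$ for fixed $v$. So for each sign of $a$, the triple $(v,\nu,\theta)$ is a smooth system of coordinates.

**Part (a).** Since $K\succeq\nu I$ and $L$ is symmetric, TD satisfies
$$\tfrac d{dt}\langle e,Le\rangle=-2\langle Le,KLe\rangle\le-2\nu(1-\gamma)\langle e,Le\rangle .$$
Thus $v$, and with it $(a,u)$, stays bounded, and $e\to0$ exponentially fast.

**Part (b).** We first find the equilibria with $\nu\in(0,1)$. The equation $\dot u=0$ forces $g=0$, that is, $\bar\delta=B^*h$. The equation $\dot\theta=0$ gives $\langle h,\bar\delta-h\rangle\ge0$. Together they give $\|h\|\le\|\bar\delta\|\le\gamma\|h\|$. Hence $h=\bar\delta=0$, so $v=v_\pi$ and $\theta=0$.

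At such a point, $\phi=\pm\sqrt k\,p$ for some $k>0$, with
$$a^2=\nu+k(p_1^2/Z+p_2^2),\qquad a^2k=\Lambda^2.$$
The linearization in $(e,\theta)$ at fixed $\nu$ is
$$-\begin{pmatrix}KL&KB^\top\phi\\ \eta\phi^\top L&\eta(k+\beta)\end{pmatrix}.$$
The linear coefficient of its characteristic polynomial is the sum of its principal $2\times2$ minors:
$$
\det K\det L+\eta k\operatorname{tr}(KM)+\eta\beta\operatorname{tr}(KL). \tag{10}
$$
As $\Lambda\to\infty$, uniformly in $\nu\in(0,1)$, we have $k\to\infty$ and
$$K/k\to K^0=pp^\top+(p_1^2/Z+p_2^2)\operatorname{diag}(Z,1).$$
So (10), divided by $k^2$, tends to $\det K^0\det L+\eta\operatorname{tr}(K^0M)$. Divide this limit by $K^0_{11}$ and let $Z\to\infty$. The result is
$$2p_2^2\det L+\eta M_{11}=\tfrac29(1-\gamma^2)-\tfrac\eta2(\tau-1)(2-\tau),$$
which is negative by (7).

Fix $Z$ large, and then $\Lambda$ large, so that (10) is negative for all $\nu\in(0,1)$. A real monic polynomial with all its roots in the closed left half-plane has nonnegative coefficients. So each of these equilibria has an eigenvalue with positive real part.

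We conclude as in Lee et al. (2016). Apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. It gives each such equilibrium a neighborhood in which the points whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the equilibria. A convergent trajectory converges to an equilibrium, so at some integer time it lies on one of the corresponding submanifolds. The flow maps are diffeomorphisms on their domains. Hence the starts from which the weights converge form a null set.

Finally, suppose $v\to v_\pi$. Then $(a,u)$ converges, because $\nu$ and the sign of $a$ are fixed. Also $\bar\delta\to0$, and $\|\phi\|$ has a positive limit. The equation
$$\dot\theta=\eta\big(\langle\phi,\bar\delta\rangle-(\|\phi\|^2+\beta)\theta\big)$$
then gives $\theta\to0$. So the weights converge, and the start belongs to the same null set. ∎
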